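# Welfare Optimization with Peer Effects beyond Uniform Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the position allocation problem, $n$ players of $q$ types are placed on the vertices of a network. A player's utility depends on her vertex and on her number of neighbors of each type. Qiu et al. gave an approximation scheme for social welfare on planar and related networks when $q$ is fixed and each type has a single utility function. They asked whether this uniformity can be dropped.

We allow the players to be given in $p$ classes, each with a common type and utility function. The network may come from any efficiently fractionally treewidth-fragile class, such as a proper minor-closed class or the civilized graphs of a fixed dimension. If either $q$ or the maximum degree is bounded, then for every fixed $\epsilon>0$ we compute a $(1-\epsilon)$-approximate allocation deterministically, in time $2^{O(p)}$ times a polynomial. The scheme therefore remains polynomial for $p=O(\log n)$. Under the Gap Exponential Time Hypothesis, both the dependence on $p$ and the logarithmic range are optimal.

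For fixed $q$, on the same networks, we also obtain polynomial-time schemes in two settings where all $n$ utility functions may differ: individual non-negative weights on a fixed number of features, and pointwise ordered utilities such as individual thresholds.

## 1 Introduction

When a planner assigns apartments, offices or dormitory rooms, the recipients care about who is placed next to them. They also disagree with one another. Two members of the same demographic group may weigh commuting time against neighborhood diversity quite differently.

Qiu, Rosenkrantz, Jackson, Levin, Ravi, Stearns and Marathe [1] formalized such settings as the *position allocation problem*. Their main algorithmic result [1, Theorem 4.2 and Corollary 4.3] is a polynomial-time approximation scheme (PTAS) for welfare on spatial networks. It assumes a constant number of types and one utility function per type. Their paper ends by asking whether the second assumption can be removed with the same guarantee.

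We make three contributions: (i) a scheme that handles logarithmically many utility functions, on a wider range of networks; (ii) a matching conditional lower bound; and (iii) schemes for two natural families of fully individual preferences.

**Types and preference classes.** A player's *type* is what her neighbors see. Her *preference class* consists of players who share both her type and her utility function. We write $q$ for the number of types and $p\ge q$ for the number of classes. The setting of [1] is $p=q=O(1)$.

### Main Results

**Computational lower bounds.** Uniformity cannot be dropped altogether. With unrestricted $p$ there is no PTAS unless P = NP, even for two types on disjoint stars with at most three leaves each. Under the Gap Exponential Time Hypothesis (Gap-ETH), there is none once $p/\log n$ is allowed to tend to infinity (Theorem 3.1).

**A scheme with optimal dependence on $p$.** Our main result, Theorem 4.1, meets this bound on every efficiently fractionally treewidth-fragile class of networks, provided that $q$ or the maximum degree is bounded. Its running time is $2^{O(p)}$ times a polynomial. By comparison, recording the class counts exactly, as the dynamic program of [1] would, gives tables of size $n^{\Theta(p)}$. The usual geometric rounding of the counts still leaves a factor $(\log n)^{\Theta(p)}$.

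The theorem also improves on [1] for uniform preferences. It covers all proper minor-closed classes, rather than only the apex-minor-free ones. On the bounded-degree networks in its scope, it raises the number of types from $O(1)$ to $O(\log n)$, and the degree of the polynomial factor no longer depends on $\epsilon$.

**Individual preferences.** For fixed $q$ and the same networks, Theorem 4.4 gives a PTAS when each player has her own non-negative weights on a fixed number of features. It also gives one when the utility functions within each type are pointwise ordered. Both cases reduce to $O(\log n)$ classes, so they use the full range of Theorem 4.1.

## 2 Position Allocation with Preference Classes

### 2.1 The model

We use the model of [1].

**Players and allocations.** An instance $\Pi$ has a graph $G=(V,E)$ with $N$ vertices and $n\le N$ players, each of a type in $[q]=\{1,\dots,q\}$. An *allocation* maps the players injectively to $V$. The *count vector* $C_v\in\mathbb N^q$ records how many neighbors of $v$ are occupied by each type.

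**Utilities.** Player $i$ at vertex $v$ receives $u_i(v,C_v)$. The function $u_i$ is non-negative, rational-valued and computable in polynomial time, but otherwise arbitrary. *Welfare* is the sum of the utilities, and $\mathrm{OPT}$ is its maximum. We write $|\Pi|$ for the input length.

**Preference classes.** The input includes a partition of the players into $p$ non-empty classes. The $n_c$ players of class $c$ have the same type and the same utility function $u_c$.

### 2.2 Networks

**Definition 2.1 (see [2, 3]).** A graph class $\mathcal C$ is *efficiently fractionally treewidth-fragile*, or *fragile* for short, if there are a function $f$ and an algorithm with the following behavior. Given $G\in\mathcal C$ and an integer $k\geq1$, it lists sets $X\subseteq V$, each with a tree decomposition of $G-X$ of width at most $f(k)$. Every vertex lies in at most a $1/k$ fraction of the sets. The running time is $O_k(N^{b})$, where $b$ depends only on $\mathcal C$.

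**Remark.** Proper minor-closed classes are fragile, as are hereditary classes with bounded degree and strongly sublinear separators (see [3, Section 1]). The latter include the $(r,s)$-civilized graphs for fixed $r$, $s$ and dimension, and hence the $\lambda$-precision unit disk graphs. All five families in [1, Corollary 4.3] are therefore fragile.

## 3 Intractability with Many Preference Classes

Gap-ETH [4, 5] asserts that there are $\beta,\epsilon_1>0$ for which no $O(2^{\beta m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\epsilon_1)m$ clauses can be satisfied.

**Theorem 3.1.** *There is an $\epsilon_0>0$ for which the following hold.*

1. *With $p$ unrestricted, finding a $(1-\epsilon_0)$-approximate allocation is NP-hard.*
2. *Under Gap-ETH, such an allocation cannot be found in time $2^{o(p)}|\Pi|^{O(1)}$. If $p(n)/\log n\to\infty$, it cannot be found in polynomial time on instances with at most $p(n)$ classes.*

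*Both statements hold for 0/1 utilities on disjoint unions of stars with at most three leaves. One may further require either $q=2$, or uniform preferences with $q=p$.*

These networks are induced subgraphs of a grid, so the theorem applies to planar and to civilized networks.

### 3.1 Bounded local treewidth is not sufficient

Theorem 4.2 of [1] is stated for all classes of bounded local treewidth, meaning that the treewidth of a ball is bounded in terms of its radius. That hypothesis is too weak.

**Proposition 3.2.** *Graphs of maximum degree three have bounded local treewidth. Unless P = NP, welfare maximization on them has no PTAS, even for $p=q=2$.*

**Remark.** The proof in [1] needs any fixed number of consecutive breadth-first layers to induce a graph of bounded treewidth. This holds for apex-minor-free graphs [6], but does not follow from bounded local treewidth alone. Every class for which it holds is fragile, as one sees by deleting every $k$-th layer. Our scheme thus covers every class to which that proof applies.

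## 4 Allocations on Fragile Networks

### 4.1 Near-optimal allocations for logarithmically many classes

**Theorem 4.1.** *Fix a fragile class $\mathcal C$ and $\epsilon\in(0,1)$. In each of the following cases, a deterministic algorithm finds an allocation of welfare at least $(1-\epsilon)\mathrm{OPT}$ for $G\in\mathcal C$ in time $2^{O(p)}|\Pi|^{O(1)}$.*

*(a) The number $q$ of types is fixed.*

*(b) The class $\mathcal C$ has bounded maximum degree, and $q$ is part of the input.*

*The hidden constants depend on $\mathcal C$ and $\epsilon$, and in (a) on $q$. In (b), the exponent of $|\Pi|$ is independent of $\epsilon$. In both cases the algorithm is a PTAS when $p=O(\log n)$.*

**Approach overview.** We let a tentative solution overuse a class, and describe it by a non-negative vector with $O(p)$ coordinates. The vector is scaled so that the welfare lost in repairing the solution is bounded by its $\ell_1$ distance from the vector of an optimal solution. It then suffices to approximate all attainable vectors in $\ell_1$.

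Our main tool does this for sums. Consider non-empty lists $\mathcal L_1,\dots,\mathcal L_m$ of *items*. Each item $e$ has a *label* $\lambda(e)\in\mathbb N^r$ and a *vector* $x(e)\in\mathbb Q_{\ge0}^D$. A *selection* takes one item from each list, and a *partial selection* does so for some of the lists. Labels and vectors are extended to these by addition.

**Lemma 4.2.** *Let $\eta\in(0,1)$. Suppose that the lists have total encoding length $\ell$ and that partial selections have at most $T$ distinct labels. In deterministic time $2^{O(D/\eta^2)}(T+\ell)^{O(1)}$ one can compute a family of selections that contains, for every selection $\sigma^*$, a selection $\sigma$ with*
$$\lambda(\sigma)=\lambda(\sigma^*)\quad\text{and}\quad\|x(\sigma)-x(\sigma^*)\|_1\le\eta\|x(\sigma^*)\|_1 .$$

Labels must be preserved exactly, because a utility may drop to zero when a single neighbor changes type. The difficulty is that rounding after each of the $m$ additions accumulates error. Our algorithm instead chooses later summands so that they compensate for the error already made.

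We can afford only a bounded number of nested applications of Lemma 4.2, so we need decompositions of bounded depth. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Its *depth* is the largest number of vertices on a root-to-leaf path.

For $U\subseteq V$, let $G_U$ be the spanning subgraph formed by the edges with at least one end in $U$. Each vertex of $U$ keeps its entire neighborhood in $G_U$.

**Lemma 4.3.** *For every fragile class $\mathcal C$ and $\gamma>0$, there are an integer $h$ and an algorithm that, given $G\in\mathcal C$, lists sets $U\subseteq V$, each with an elimination forest of $G_U$ of depth at most $h$. Every vertex lies in at least a $1-\gamma$ fraction of the sets. The running time is polynomial, with an exponent independent of $\gamma$.*

Sections VIII–X prove the two lemmas and the theorem.

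### 4.2 Near-optimal allocations for individual preferences

Preferences are **$d$-linear** if each type $j$ has non-negative, polynomial-time computable features $\phi_{j1},\dots,\phi_{jd}$, and each player $i$ of that type has given weights $a_{ir}\ge0$ with
$$u_i(v,C)=\sum_{r=1}^d a_{ir}\,\phi_{jr}(v,C).$$
The features might measure safety, access to transport and neighborhood diversity. No bound is placed on the ratios between weights.

Preferences are **nested** if the players of each type are given in an order in which their utility functions are pointwise non-increasing. The same-type threshold utilities of [1], with an individual threshold for each player, are nested.

**Theorem 4.4.** *Fix a fragile class and the number of types. Welfare maximization has a deterministic PTAS for $d$-linear preferences with any fixed $d$, and for nested preferences.*

## 5 Concluding Remarks

For arbitrary utility functions and a fixed number of types, Theorems 3.1 and 4.1 answer the question of [1] in terms of the number of preference classes. On planar networks, for example, a PTAS can accommodate $O(\log n)$ classes and, under Gap-ETH, no more.

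We have not optimized the dependence on $\epsilon$. For constant $p$ on planar graphs of unbounded degree, the algorithm of [1] has the smaller exponent. It also remains to determine the best approximation ratio on planar networks when the number of types is fixed and $p$ is unrestricted.

# Appendix

## VI Related Work

**Allocation on networks.** The closest work is [1], from which we take the model and the signatures used in Section X. Earlier, Qiu et al. [7] gave a planar PTAS for two types and one diversity objective. Deligkas et al. [8] allow individual utilities that depend on the number of occupied neighbors. They prove that welfare maximization in their model is hard on general networks.

**Fragility.** Dvořák [2] introduced fractional fragility as an extension of Baker's technique [9]. It yields approximation schemes for bounded-distance problems [3], monotone first-order maximization [10] and Max-CSPs of bounded arity [11]. Our problem has terms of unbounded arity and a growing number of global capacity constraints, so these results do not cover it. Lemma 4.3 adapts two known ideas: the passage from treewidth to bounded depth by Dvořák and Sereni [12], and the use of fraternal augmentations [13] by Dvořák and Lahiri [3].

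**Approximating vectors.** Coordinatewise geometric rounding underlies approximate Pareto sets [14]. Lemma 4.2 asks only for an $\ell_1$ guarantee and avoids the logarithmic factor per coordinate. Its correction step comes from Blackwell's approachability argument [15], and its analysis is in the spirit of random-order online optimization [16]. The grouping by rank in Section XI follows ideas from bin packing [17] and ordered optimization [18].

## VII Additional Information for Results in Section 3

### VII.1 Detailed proof of Theorem 3.1

Take a formula with $m$ clauses of at most three literals each. We may assume that each variable occurs at most three times. The standard reductions to this case [19] have linear size, preserve satisfiability and lose only a constant factor in the gap. For some constant gap, the problem is therefore NP-hard by the PCP theorem, and requires time $2^{\Omega(m)}$ under Gap-ETH. Let $\epsilon_0$ be smaller than this gap.

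Choose any $n\ge7m$. For each variable, create a star with one leaf per occurrence. Add $n$ isolated vertices. There is one *clause player* for each clause. The other $n-m$ players are *idle* and always have utility zero. Each idle player has type 1 or 2, with at least $3m$ of each type.

A clause player has utility one in two situations, and zero otherwise:

- she occupies the leaf of a positive literal of her clause and has a type-1 neighbor;
- she occupies the leaf of a negative literal of her clause and has a type-2 neighbor.

Thus $p=m+2$. To obtain $q=2$, give all clause players type 1. To obtain uniform preferences, give each a new type.

Given an allocation, set a variable to true exactly when the center of its star holds a type-1 player. Every clause whose player has utility one is then satisfied. Conversely, given a truth assignment, put idle players of the corresponding types on the centers. Put the player of each satisfied clause on the leaf of one of its true literals, and everyone else on isolated vertices. Hence $\mathrm{OPT}$ is the maximum number of simultaneously satisfiable clauses.

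Taking $n=7m$ proves statement 1 and the first part of statement 2. Now suppose that $p(n)/\log n\to\infty$ and that a polynomial-time approximation exists. For any fixed $\gamma>0$, take $n=2^{\lceil\gamma m\rceil}$. For large $m$ we have $n\ge7m$ and $m+2\le p(n)$. The gap problem is then solved in time $n^{O(1)}=2^{O(\gamma m)}$, with a hidden constant independent of $\gamma$. For small $\gamma$, this contradicts Gap-ETH. ∎

### VII.2 Detailed proof of Proposition 3.2

In a graph of maximum degree three, a ball of radius $r$ has at most $3\cdot2^r$ vertices, which bounds its treewidth.

Let $n=N$, and let each player's utility be her number of neighbors of the other type. Welfare is twice the size of the cut between the types. Running a PTAS for every split of $n$ into two type sizes would give a PTAS for Max-Cut on cubic graphs, which is APX-hard [20]. ∎

## VIII Additional Information on Sums of Vectors

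This section proves Lemma 4.2. Fix a selection $\sigma^*=(e_1^*,\dots,e_m^*)$ and put $X=x(\sigma^*)$. The algorithm tries all values of several guesses and outputs every selection it finds. We analyze the run in which the guesses are correct for $\sigma^*$.

The case $X=0$ is handled by keeping only the items with vector zero and finding one selection per attainable label by dynamic programming. Assume $X\ne0$, and set $\delta=1/\lceil(40/\eta)^2\rceil$.

### VIII.1 Scaling

Guess a power of two and rescale so that $1/2<\|X\|_1\le1$. There are $\ell^{O(1)}$ choices.

Next, guess $Z_c=(\lfloor DX_c\rfloor+1)/D$ for every $c\in[D]$. The numerators are positive integers with sum at most $2D$, so there are at most $4^D$ choices. We have $Z_c\ge X_c$, $Z_c\ge1/D$ and $\sum_cZ_c\le2$. Define
$$\langle y,y'\rangle=\sum_c\frac{y_cy'_c}{Z_c},\qquad\|y\|=\sqrt{\langle y,y\rangle}.$$
By Cauchy–Schwarz and the bound $Z_c\ge1/D$,
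$$\|y\|_1\le\sqrt2\,\|y\|,\qquad\|y\|\le\sqrt D\,\|y\|_1.\tag{1}$$

### VIII.2 Large and small entries

Call an entry $x_c(e)$ *large* if it exceeds $\delta Z_c$. Put $g_c(e)=\lfloor x_c(e)/(\delta^2Z_c)\rfloor$ for large entries, and $g_c(e)=0$ for the others. A large entry has $g_c(e)\ge1/\delta$, so
$$\delta^2Z_c\,g_c(e)\le x_c(e)\le(1+\delta)\,\delta^2Z_c\,g_c(e).\tag{2}$$

The *extended label* of a partial selection is the sum of $(\lambda(e),g(e))$ over its items. We consider only extended labels with $g_c\le\delta^{-2}$ for every $c$. All restrictions of $\sigma^*$ qualify, and there are at most $T(\delta^{-2}+1)^D$ such labels. By (2), if a selection has the same extended label as $\sigma^*$, then the sums of their large entries differ by at most $\delta X_c$ in coordinate $c$, and by at most $\delta$ in $\ell_1$.

Let $s(e)$ be $x(e)$ with its large entries replaced by zero, and extend $s$ by addition. Put $S=s(\sigma^*)$. Then
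$$\sum_t\|s(e_t^*)\|^2\le\delta\|S\|_1\le\delta,\qquad\sum_t\|s(e_t^*)\|\le\sqrt D.\tag{3}$$

Guess the vector $z$ obtained by rounding each $S_c$ down to a multiple of $\delta Z_c$. There are at most $(1/\delta+1)^D$ choices. Since $0\le z\le S\le Z$,
$$\|z\|\le1,\qquad\|S-z\|\le\sqrt2\,\delta.\tag{4}$$

### VIII.3 Blocks

Let the *weight* $\nu(e)$ be $\|s(e)\|$ rounded up to a multiple of $\delta/m$. It can be computed exactly by comparing squares. By (3),
$$\sum_t\nu(e_t^*)^2\le4\delta,\qquad\sum_t\nu(e_t^*)\le2\sqrt D.$$

Divide the lists into $K=D/\delta$ blocks, possibly empty, using a function from a universal hash family [21]. Such a family has $O((m+K)^2)$ members, and two distinct lists fall in the same block with probability at most $1/K$.

Let $\nu_b$ be the total weight of the items of $\sigma^*$ in block $b$. The expectation of $\sum_b\nu_b^2$ is at most $4\delta+4D/K=8\delta$. Guess a hash function for which
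$$\sum_b\nu_b^2\le8\delta.\tag{5}$$
Let $a_b$ be the sum of $s(e_t^*)$ over block $b$. Then $\|a_b\|\le\nu_b$ and $\sum_ba_b=S$.

### VIII.4 The table

For a partial selection $\tau$ on the blocks in $J\subseteq[K]$, define its *deviation* as
$$y(\tau)=s(\tau)-\frac{|J|}{K}\,z.$$
The table stores at most one partial selection for each set $J$ and extended label $\mu$. It starts with the empty selection and is processed in order of increasing $|J|$.

Suppose that $\tau$ is stored at $(J,\mu)$. For every block $b\notin J$, every extended label $\mu'$ and every multiple $\nu\le2D$ of $\delta/m$, do the following.

1. Among the partial selections on block $b$ with extended label $\mu'$ and total weight $\nu$, if there are any, find one, $\tau'$, that minimizes $\langle y(\tau),s(\tau')\rangle$.
2. Offer $\tau\cup\tau'$ to the entry $(J\cup\{b\},\mu+\mu')$, if that label is among those considered. Each entry keeps an offer with the smallest norm of deviation.

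The objective in step 1 is additive over items. That step is therefore an ordinary dynamic program whose states are pairs of an extended label and a weight.

The algorithm outputs all entries with $J=[K]$. There are $2^K=2^{O(D/\eta^2)}$ sets $J$, so the total time over all guesses is as claimed.

### VIII.5 Analysis

By induction on $|J|$, the entry for $J$ and the extended label of $\sigma^*$ on $J$ is filled. Let $y_J$ be the deviation of the partial selection stored there.

For $b\notin J$, consider step 1 with the extended label and weight that $\sigma^*$ has on block $b$. The resulting vector $s'=s(\tau')$ satisfies
$$\langle y_J,s'\rangle\le\langle y_J,a_b\rangle,\qquad\|s'\|\le\nu_b.$$
Since $s'$ and $z$ are non-negative, $\|s'-z/K\|^2\le\nu_b^2+K^{-2}$. The entry kept is at least as good as this offer, so
$$\|y_{J\cup\{b\}}\|^2\le\|y_J\|^2+2\langle y_J,a_b-z/K\rangle+\nu_b^2+K^{-2}.\tag{6}$$

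For the analysis only, order the blocks uniformly at random. Let $J_k$ consist of the first $k$ blocks, and put $\Phi_k=\mathbb E\|y_{J_k}\|^2$. Given $J_k$, the vector $y_{J_k}$ is determined, and the next block is uniform among the remaining $K-k$.

Let $\bar a_k$ be the mean of $a_b$ over these remaining blocks. It is the mean of a sample drawn without replacement, so
$$\mathbb E\|\bar a_k-S/K\|^2\le\frac1{K-k}\cdot\frac1K\sum_b\|a_b\|^2\le\frac{8\delta}{(K-k)K}.$$
Taking expectations in (6), and using Cauchy–Schwarz, (4) and (5), we obtain
$$\Phi_{k+1}\le\Phi_k+2\sqrt{\Phi_k}\left(\sqrt{\frac{8\delta}{(K-k)K}}+\frac{\sqrt2\,\delta}{K}\right)+\frac{8\delta}K+\frac1{K^2}.$$

Put $\Phi=\max_k\Phi_k$. We have $\Phi_0=0$, $\sum_{j=1}^K(jK)^{-1/2}\le2$ and $1/K\le\delta\le1/1600$. Summing gives
$$\Phi\le2\sqrt\Phi\,\bigl(2\sqrt{8\delta}+\sqrt2\,\delta\bigr)+9\delta\le12\sqrt{\delta\Phi}+9\delta.$$
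Hence $\sqrt\Phi\le13\sqrt\delta$. As $J_K=[K]$ for every order, $\|y_{[K]}\|\le13\sqrt\delta$.

The selection $\sigma$ in this final entry has the extended label of $\sigma^*$. By (1), (4) and the bound for large entries,
$$\|x(\sigma)-X\|_1\le\sqrt2\,\bigl(13\sqrt\delta+\sqrt2\,\delta\bigr)+\delta\le20\sqrt\delta\le\eta/2<\eta\|X\|_1.$$
This proves Lemma 4.2. ∎

## IX Additional Information on Fragile Networks

We use two elementary facts about elimination forests. The vertices of a clique lie on one root-to-leaf path. Restricting the ancestor relation to a vertex subset gives an elimination forest of the induced subgraph, of no greater depth.

### IX.1 From bounded width to bounded depth

The next lemma is a version of a result of Dvořák and Sereni [12]. We include a proof to make the list of sets explicit.

**Lemma IX.1.** *Let $H$ be chordal with cliques of size at most $t+1$, and let $a\ge2$. One can list $a^t$ sets $Y$, each with an elimination forest of $H-Y$ of depth at most $a^t$, so that every vertex lies in at most a $t/a$ fraction of the sets. The time is $a^t$ times a polynomial.*

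*Proof.* For $t=0$, take $Y=\emptyset$. For $t\geq1$, choose a root in each component and let $L_0,L_1,\dots$ be the breadth-first layers. They have two properties.

First, if $Q$ is a connected set in the layers after $L_i$, then its neighbors in $L_i$ form a clique. Otherwise, join two non-adjacent ones by a shortest path through $Q$ and by a shortest path through the layers before $L_i$. These paths form an induced cycle of length at least four.

Second, a clique $Q\subseteq L_i$ has at most $t$ vertices. This is clear for $i=0$. For $i\ge1$, the neighbors of $Q$ in $L_{i-1}$ form a clique. Their neighborhoods in $Q$ cover $Q$, and they are nested because $H$ has no induced four-cycle. Thus one of them is adjacent to all of $Q$.

Apply induction to the disjoint union of the graphs $H[L_i]$. For each resulting set $Y'$ and each residue modulo $a$, let $Y$ consist of $Y'$ and all layers with that residue. This gives $a^t$ sets with the required frequencies.

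Process each run of consecutive surviving layers from last to first. When adding $L_i\setminus Y$, use its forest from the induction. Each component of the part already processed has a clique of neighbors in $L_i\setminus Y$. Hang its forest below the deepest vertex of that clique, or leave it separate if the clique is empty. A run has fewer than $a$ layers, and each adds at most $a^{t-1}$ to the depth. ∎

### IX.2 Detailed proof of Lemma 4.3

Fragile classes have bounded expansion [2]. For every such class, the following holds for some constant $d$ ([13]; see [3, Lemma 5]). In linear time one can orient $G$ and extend the orientation to a digraph $H$ on $V$ of maximum out-degree at most $d$, so that:

- any two $G$-out-neighbors of a vertex are adjacent in $H$;
- every added arc $(y,z)$ has a *witness* $w$, with $w\to y$ and $w\to z$ in $G$.

Fix one witness for each added arc, and an integer $k\ge\max\{2,(d+1)(d+2)/\gamma\}$. Decompositions of $H$ refer to its underlying undirected graph.

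**Bounding the width.** Choose $X$ uniformly from the list in Definition 2.1. Let $Y_0$ consist of $X$ and the tails of all added arcs whose witness is in $X$. Each vertex lies in $Y_0$ with probability at most $(d+1)/k$.

In the tree decomposition of $G-X$, add to each bag the $G$-out-neighbors of its members, and then remove $Y_0$. We claim that this gives a tree decomposition of $H-Y_0$.

The bags containing a vertex $y\notin Y_0$ remain connected, because the subtree of each in-neighbor of $y$ outside $X$ meets the subtree of $y$. Edges of $G-Y_0$ are still covered. An added arc of $H-Y_0$ has its witness outside $X$, so it is covered by any bag that contained the witness. This proves the claim. The width is at most $t=(d+1)(f(k)+1)$.

**Bounding the depth.** Turn every bag into a clique and apply Lemma IX.1 with $a=tk$. Choose one of its sets $Y_1$ uniformly, and put $Y=Y_0\cup Y_1$. Each vertex lies in $Y$ with probability at most $(d+2)/k$. We have an elimination forest of $H-Y$ of depth at most $a^t$.

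**Restoring the neighborhoods.** Let $U$ be the set of vertices outside $Y$ that have no $G$-out-neighbor in $Y$. A vertex is missing from $U$ with probability at most $(d+1)(d+2)/k\le\gamma$.

For $w\in Y$, the $G$-out-neighbors of $w$ outside $Y$ form a clique of $H-Y$. Attach $w$ as a leaf below the deepest of them, or as a new root if there are none.

Now let $vw$ be an edge of $G$ with $v\in U$. If $w\notin Y$, it is an edge of $H-Y$. If $w\in Y$, it is directed from $w$ to $v$, so $v$ is an ancestor of $w$. We thus have an elimination forest of $G_U$ of depth at most $h=a^t+1$. Listing all choices of $X$ and $Y_1$ completes the proof. ∎

## X The Approximation Scheme

This section proves Theorem 4.1.

### X.1 Common preparations

In both cases, only polynomially many utility values can occur. We tabulate them and clear denominators. We may assume $\mathrm{OPT}>0$. Vacancies are represented by an extra class $0$, of type $0$ and utility zero, with $n_0=N-n$ members. This class is omitted if $n=N$.

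Fix an optimal allocation, and let $f^*(v)$ be the class that it places at $v$. Apply Lemma 4.3 with $\gamma=\epsilon/2$. By averaging, one of the listed sets $U$ carries utility
$$\pi^*\ge(1-\epsilon/2)\,\mathrm{OPT}$$
in that allocation. The algorithm tries every $U$ and every guess below, and returns the best allocation found. It suffices to find welfare $(1-\epsilon/2)\pi^*$ when these choices are correct.

**Budgets.** Let $W_1^*,\dots,W_r^*$ be unknown non-negative integers of polynomial bit length, with sum $W^*>0$. Guess a power of two $M\in[W^*,2W^*)$ and the numbers
$$B_c=\bigl(\lfloor rW_c^*/M\rfloor+1\bigr)M/r.$$
As in Section VIII.1, there are $4^r|\Pi|^{O(1)}$ choices. The correct *budgets* are positive and satisfy
$$B_c\ge W_c^*,\qquad\sum_cB_c\le3W^*.\tag{7}$$

If a tentative solution uses class $c$ on $m_c$ vertices, define its *load* as $L_c=B_cm_c/n_c$. Put $\theta_c=\min\{1,n_c/m_c\}$, with $\theta_c=1$ when $m_c=0$. The optimal allocation has load exactly $B_c$. Moreover,
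$$(1-\theta_c)W_c^*\le|L_c-B_c|.\tag{8}$$
Indeed, the left side is zero unless $L_c>B_c$, and then it equals $(L_c-B_c)W_c^*/L_c$.

### X.2 Case (a): a fixed number of types

A *tentative assignment* $f$ gives each vertex a class, and hence a type, without regard to class sizes. For $c\in[p]$, let
$$W_c(f)=\sum_{v\in U:\,f(v)=c}u_c(v,C_v),$$
where the count vectors are those determined by $f$.

Take budgets for the numbers $W_c^*=W_c(f^*)$, whose sum is $\pi^*$. Define $x(f)\in\mathbb Q_{\ge0}^{2p}$ to consist of all $W_c(f)$ and $L_c(f)$ with $c\in[p]$. By (7), $\|x(f^*)\|_1\le4\pi^*$.

**Lemma X.1.** *If $f$ gives each type to the same number of vertices as $f^*$, then one can construct from $f$ an allocation of welfare at least $\pi^*-\|x(f)-x(f^*)\|_1$.*

*Proof.* For each $c\in[p]$, put players of class $c$ on the $\min\{m_c,n_c\}$ vertices of $f^{-1}(c)$ that contribute most to $W_c(f)$. Put the other players on the remaining vertices of their own types. All count vectors agree with those of $f$, so the welfare is at least $\sum_c\theta_cW_c(f)$. By (8),
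$$\theta_cW_c(f)\ge W_c^*-|W_c(f)-W_c^*|-|L_c(f)-B_c|.$$
Summing over $c$ proves the lemma. ∎

We construct tentative assignments along the elimination forest of $G_U$. Let $V_v$ consist of $v$ and its descendants. Following [1], the *signature* of an assignment on $V_v$ records:

- the number of vertices of each type in $V_v$;
- for each proper ancestor $w$ of $v$, the number of $G_U$-neighbors of $w$ of each type in $V_v$.

Let $\alpha$ assign types to the proper ancestors of $v$. Together, $\alpha$ and an assignment $f$ on $V_v$ determine the count vector of each vertex in $U\cap V_v$. They therefore determine the total contribution $x^\alpha(f)$ of $V_v$ to the vector $x$.

**Lemma X.2.** *Fix $\eta\in(0,1)$ and put $\gamma_k=(1+\eta)^k-1$. Suppose that the subtree at $v$ has depth at most $k\le h$. For each $\alpha$, one can compute in time $2^{O(p)}|\Pi|^{O(1)}$ a list of assignments on $V_v$ with the following property. For every assignment $f$ on $V_v$, the list contains an $f'$ with the same signature and*
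$$\|x^\alpha(f')-x^\alpha(f)\|_1\le\gamma_k\|x^\alpha(f)\|_1.$$

*Proof.* At a leaf, list all assignments. Otherwise, try each class for $v$, and extend $\alpha$ by its type. Apply Lemma 4.2 to the corresponding lists of the children, using signatures as labels. Here $T\le(N+1)^{(q+1)(h+1)}$. Add $v$ to each selection returned, and collect the results.

Given $f$, consider the trial of the class $f(v)$. Replace the restriction of $f$ to each child's subtree by its approximation in that child's list. All vectors are non-negative, so their $\ell_1$ norms add. The total error is therefore at most $\gamma_{k-1}\|x^\alpha(f)\|_1$. Lemma 4.2 adds an error of at most $\eta(1+\gamma_{k-1})\|x^\alpha(f)\|_1$.

Both replacements preserve the sum of the children's signatures. This sum, together with $\alpha$ and $f(v)$, determines the signature at $v$ and the contribution of $v$ itself. Both are therefore unchanged. The error bound follows from $\gamma_{k-1}+\eta(1+\gamma_{k-1})=\gamma_k$.

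If the children's lists have size $2^{O(p)}|\Pi|^{O(1)}$, then Lemma 4.2 gives a bound of the same form on the time and output size at $v$. The constants grow with $k$, but $k\le h$ is bounded. ∎

Apply Lemma 4.2 once more, to the lists of the roots. By the same calculation, its output contains an assignment $f$ with the type totals of $f^*$ and
$$\|x(f)-x(f^*)\|_1\le4\gamma_{h+1}\pi^*.$$
Choose $\eta$ so that $\gamma_{h+1}\le\epsilon/8$. The type totals of $f^*$ are known from the input, so we can apply Lemma X.1 to every output with these totals. One of the resulting allocations has welfare at least $(1-\epsilon/2)\pi^*$. This proves case (a). ∎

### X.3 Case (b): bounded degree

Let $\Delta$ bound the degree. Deleting the topmost vertex of a component of $G_U$ leaves at most $\Delta$ components of smaller depth. Hence every component has at most $\kappa=(\Delta+1)^h$ vertices.

Make one list for each component. Its items are all assignments of classes to that component, of which there are at most $(p+1)^\kappa$. All labels are zero. For an item $e$, let $\pi(e)$ be the utility it gives to the vertices in $U$, and let $m_c(e)$ be its number of vertices of class $c$.

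For a selection $\sigma$ and every class $c$, now including the vacancies, put
$$\pi(\sigma)=\sum_{e\in\sigma}\pi(e),\qquad W_c(\sigma)=\sum_{e\in\sigma}\pi(e)\,m_c(e).$$
The selection $\sigma^*$ given by $f^*$ has $\pi(\sigma^*)=\pi^*$. The numbers $W_c^*=W_c(\sigma^*)$ have a positive sum of at most $\kappa\pi^*$. Take budgets for them, and let $x(\sigma)$ consist of $\pi(\sigma)$, all $W_c(\sigma)$ and all loads $L_c(\sigma)$. This vector is additive over items, and $\|x(\sigma^*)\|_1\le5\kappa\pi^*$ by (7).

Repair a selection $\sigma$ as follows. For each class used on $m_c>n_c$ vertices, mark the $m_c-n_c$ of those vertices whose items have the smallest value of $\pi$. The values of these items, counted once per marked vertex, sum to at most $(1-\theta_c)W_c(\sigma)$. Clear every component that contains a marked vertex. No class is now overused, so the cleared vertices can be filled with the remaining players and vacancies.

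A vertex of $U$ in an uncleared component keeps its utility, since all its neighbors lie in that component. By (8), the resulting welfare is at least
$$\begin{aligned}\pi(\sigma)-\sum_c(1-\theta_c)W_c(\sigma)&\ge\pi(\sigma)-\sum_c\bigl(|W_c(\sigma)-W_c^*|+|L_c(\sigma)-B_c|\bigr)\\&\ge\pi^*-\|x(\sigma)-x(\sigma^*)\|_1.\end{aligned}$$

Apply Lemma 4.2 with $\eta=\epsilon/(10\kappa)$, and repair every selection it returns. One of them gives welfare at least $(1-\epsilon/2)\pi^*$.

Each guess requires a single application of the lemma, with $T=1$, $D\le2p+3$ and lists of size $2^{O(p)}$. The exponent of $|\Pi|$ is therefore independent of $\epsilon$. This proves case (b). ∎

## XI Additional Information for Individual Preferences

This section proves Theorem 4.4. Fix an integer $k\ge2$. We construct utilities $u_i'\le u_i$ that form $O(\log n)$ classes and have optimum at least $(1-O(1/k))\mathrm{OPT}$. The theorem then follows from Theorem 4.1(a) by taking $k$ large enough.

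We treat each type separately, and write $m$ for its number of players. Permuting the players of one type among their positions leaves all count vectors unchanged.

### XI.1 Linear preferences

For each feature $r$, rank the players by non-increasing weight. Let $A_r(t)$ be the weight at rank $t$. The *level* of player $i$ is $g(i)=\lfloor\log_2t_i\rfloor$, where $t_i$ is the smallest of her $d$ ranks. Put $b_{ir}=A_r(2^{g(i)})$, so that $a_{ir}\le b_{ir}$.

Round $a_{ir}$ down to a multiple of $b_{ir}/k$, leaving it at zero if $b_{ir}=0$. Each level then has at most $(k+1)^d$ weight vectors. In total there are at most $q(k+1)^d(1+\log_2n)$ classes.

To bound the loss, fix an optimal allocation and a feature $r$. Let $F_i$ be the value of that feature at the position of player $i$. Let $F_{(1)}\ge\dots\ge F_{(m)}$ be these values in sorted order.

Fewer than $d2^{g+1}$ players have level at most $g$. So if $i$ is the $t$-th player in order of non-decreasing level, then $2^{g(i)}\ge\lceil t/(2d)\rceil$, and hence $b_{ir}\le A_r(\lceil t/(2d)\rceil)$. By the rearrangement inequality,
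$$\sum_ib_{ir}F_i\le\sum_{t=1}^mA_r(\lceil t/(2d)\rceil)\,F_{(t)}\le2d\sum_{t=1}^mA_r(t)\,F_{(t)}.$$

The last sum is the utility from feature $r$ when the players are permuted so that their weights and the feature values are in the same order. This can be done for all types at once, so these sums total at most $\mathrm{OPT}$ over all types. Rounding therefore loses at most $(2d/k)\,\mathrm{OPT}$ per feature, and at most $(2d^2/k)\,\mathrm{OPT}$ altogether.

### XI.2 Nested preferences

Number the players so that $u_1\ge\dots\ge u_m$. Starting from $s=1$, divide $[m]$ into consecutive intervals $[s,\min\{m,s+\lfloor s/k\rfloor\}]$. Successive starting points grow by a factor greater than $1+1/k$, so there are $O(1+k\log m)$ intervals.

Let $\rho(i)$ be the last index in the interval of $i$, and put $u_i'=u_{\rho(i)}$. Then $u_i'\le u_i$ and $\rho(i)\le i+\lfloor i/k\rfloor$.

In an optimal allocation, some residue class of indices modulo $k$ receives at most a $1/k$ fraction of this type's utility. Discard these indices, and let $t_1<t_2<\cdots$ be the others. At least $\lfloor t_i/k\rfloor$ of the first $t_i$ indices were discarded, so
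$$t_i\ge i+\lfloor i/k\rfloor\ge\rho(i).$$

Move player $i$ to the former position of player $t_i$, and put the remaining players on the positions of the discarded indices. Since $u_i'=u_{\rho(i)}\ge u_{t_i}$, each retained position yields at least its former utility. The rounded instance therefore has optimum at least $(1-1/k)\mathrm{OPT}$. This completes the proof of Theorem 4.4. ∎
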